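\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sym}{\mathbb S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\Gn}{\mathbb G_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{On the Slowest Posterior and Minimax Rates in Path-Dependent Scalar SDEs with Isotropic Gaussian Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{MB15} proved asymptotic normality of the posterior for stochastic differential equations (SDEs) with a scalar Gaussian random effect. They assumed positive definite Fisher information and left higher dimensions for future work.

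In this article we determine how slow inference can be when that assumption is replaced by identifiability. We consider $n$ independent and identically distributed ($iid$), continuously observed scalar SDEs. The drift may depend on the past of the path and is linear in a $d$-dimensional $N(\mu,\omega^2\mathbb I_d)$ random effect. The parameter space is compact and convex, and the prior density is positive and continuous. At every interior point the posterior contracts at the exact rate $n^{-1/(2k)}$ for an integer $k\le d$, with an explicit limit that is normal only if $k=1$. The minimax rate is never slower than $n^{-1/(4d-2)}$. Both bounds are sharp: for every $d\ge2$ we realize each $k\le d$, and the minimax rate $n^{-1/(4d-2)}$, by equations that are Markov with smooth bounded coefficients on an enlarged state space. A further example gives the same minimax lower bound in a model that is identifiable with an unrestricted covariance matrix.
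\end{abstract}

\section{Introduction}
\label{sec:intro}

An SDE with random effects describes a population in which each individual follows noisy dynamics governed by its own parameter. We study the following model: for $i=1,\ldots,n$,
\begin{equation}
dX_i(t)=\phi_i^\top b(t,X_i)\,dt+\sigma(t,X_i)\,dW_i(t),\qquad X_i(0)=x.
\label{eq:sde}
\end{equation}
The real-valued processes $X_i$ are observed continuously on $[0,T]$. The coefficients $b(t,X)\in\R^d$ and $\sigma(t,X)>0$ are known, and may depend on the path up to time $t$. Thus the model allows for feedback, and for auxiliary state variables driven by $X_i$. The $W_i$ are independent standard Wiener processes. The unobserved effects $\phi_i$ are $iid$ $N(\mu,\omega^2\mathbb I_d)$ and independent of the $W_i$. The unknown parameter is $\theta=(\mu,\omega^2)\in\Omega\subset\R^d\times\R^+$, where $\R^+=(0,\infty)$.

We write $P_\theta$ for the law of one path, and $\pi_n(\cdot|X_1,\ldots,X_n)$ for the posterior under a prior $\pi$. Our assumptions are as follows.
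\begin{itemize}
\item[(H1)] There is a probability $Q$ on $C[0,T]$, with its augmented natural filtration, under which $dX=\sigma(t,X)\,dB$ for a standard Wiener process $B$. The process $\beta_t=b(t,X)/\sigma(t,X)$ is progressively measurable and $\int_0^T|\beta_t|^2dt<\infty$ almost surely. With
\[
U_t=\int_0^t\beta_s\,dB_s,\qquad V_t=\int_0^t\beta_s\beta_s^\top ds,
\]
the law $Q_\varphi$ of $X_i$ given $\phi_i=\varphi$ has $Q$-density $\exp(\varphi^\top U_T-\frac12\varphi^\top V_T\varphi)$, for every $\varphi\in\R^d$.
\item[(H2)] $\Omega$ is compact and convex with non-empty interior, and $\pi$ has a positive continuous Lebesgue density on $\Omega$.
\item[(H3)] Distinct points of $\Omega$ give distinct laws $P_\theta$.
\end{itemize}
Condition (H1) is the usual Girsanov formula. Put $z=\omega^{-2}$. Integrating out the random effect shows that $P_\theta$ has $Q$-density $e^{\ell_T(\theta)}$, where
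\begin{equation}
\ell_t(\theta)=\frac12(U_t+z\mu)^\top(z+V_t)^{-1}(U_t+z\mu)-\frac z2|\mu|^2-\frac12\log\det(1+V_t/z).
\label{eq:lik}
\end{equation}
Here and below, a scalar added to a matrix stands for that multiple of the identity. All the laws above are equivalent to $Q$, so ``almost surely'' has only one meaning.

For coefficients $b(X_i(t))$ and $\sigma(X_i(t))$, \citet{DGS13} derived this likelihood and proved consistency and asymptotic normality of the maximum likelihood estimator. \citet{MB15} obtained the Bayesian counterparts for $d=1$. Their normality theorems assume positive definite Fisher information, in conditions (H5$'$) and (H9$'$), and they close by raising the problem of higher dimensions. Later work covers multidimensional effects, mixtures, covariates and discrete observations; see \citet{MB16}, \citet{GSD17}, \citet{DM25} and the review of \citet{D20}. The normal limits in this literature rest on an invertible information matrix. We know of no earlier result that says how slow inference in an identifiable model of this kind can be without it.

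Singular information has been studied in other settings. \citet{RCBR00} give the asymptotics of maximum likelihood when the information has rank one less than full, in terms of the order of the first non-vanishing derivative of the log-likelihood. \citet{W09} treats posteriors in general analytic models. Neither theory says which orders occur in a given class of models. That question was answered for skew-symmetric families by \citet{HL14}, who found the slowest rate to be $n^{-1/8}$. In mixed models, the familiar singular points are those at which a scale parameter vanishes \citep{EB22}. The singular points in this article have $\omega^2>0$.

We prove the following under (H1)--(H3).
\begin{itemize}
\item[(i)] At each interior point of $\Omega$ the posterior contracts at exactly one of the rates $n^{-1/2},n^{-1/4},\ldots,n^{-1/(2d)}$. It is asymptotically normal only in the first case. The other cases can arise for at most $d-1$ values of $\omega^2$.
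\item[(ii)] Some estimator attains the rate $n^{-1/(4d-2)}$ uniformly over $\Omega$. The posterior does so up to a logarithmic factor.
\item[(iii)] For $d\ge2$, each rate in (i) occurs in some model, and in one of these models the minimax rate is exactly $n^{-1/(4d-2)}$. The examples have path-dependent drift.
\end{itemize}
For two random effects, the slowest pointwise rate is therefore $n^{-1/4}$ and the slowest minimax rate is $n^{-1/6}$. A gap between pointwise and minimax rates is also known for finite mixtures, where \citet{HK18} found an exponent of the same form.

The main step, in Section \ref{sec:identities}, shows that $(U_t,V_t)$ can satisfy at most $d-1$ independent quadratic identities of the kind that a flat likelihood would impose. Sections \ref{sec:posterior} and \ref{sec:uniform} deduce (i) and (ii). Section \ref{sec:examples} constructs the examples, including one for an unrestricted covariance matrix, and Section \ref{sec:discussion} discusses the scope of the results. Throughout, $\Sym$ is the space of symmetric $d\times d$ matrices, $\cK$ is the Kullback--Leibler divergence, and $c,C$ in inequalities are positive constants that may change from line to line.

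\section{Quadratic identities between the sufficient statistics}
\label{sec:identities}

Only (H1) is assumed in this section. Let $\cE$ be the set of real rational functions $q$, with no pole in $[0,\infty)$, for which almost surely
\begin{equation}
U_t^\top q(V_t)U_t=p(V_t)^\top U_t+\kappa(V_t)\quad\text{for all }t\in[0,T].
\label{eq:identity}
\end{equation}
Here $p$ and $\kappa$ may be any non-random $C^\infty$ maps, depending on $q$, defined on a neighbourhood in $\Sym$ of the non-negative definite matrices. The set $\cE$ is a linear space.

\subsection{The number of identities}

We use the following consequence of the occupation times formula.

\begin{theorem}[\citet{RY99}, Chapter VI, Corollary 1.6]
\label{th:occupation}
If $Y$ is a continuous semimartingale, then $\int_0^T1\{Y_t=0\}\,d\langle Y\rangle_t=0$ almost surely.
\end{theorem}

Let ``a.e.'' refer to $Q\otimes dt$. If $O\subset\Sym$ is open and $f$ is smooth on $\R^d\times O$, then
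\begin{equation}
\beta_t^\top\nabla_uf(U_t,V_t)=0\quad\text{a.e. on }\{V_t\in O,\ f(U_t,V_t)=0\}.
\label{eq:level}
\end{equation}
For $O=\Sym$ this follows from It\^o's formula and Theorem \ref{th:occupation}. The general case follows on multiplying $f$ by cut-off functions of $v$.

\subsubsection{Verification of the bound on $\dim\cE$}

Let $q_1,\ldots,q_r\in\cE$ be linearly independent, with $r\ge1$. We show that, for some $\rho>0$,
\begin{equation}
\beta_t=0\quad\text{a.e. on }\{\|V_t\|<\rho,\ \rank V_t\le r\}.
\label{eq:frozen}
\end{equation}
The idea is that too many identities make the martingale $U$ an algebraic function of quantities that have no quadratic variation.

\emph{Step 1: interpolation.} For every $r$-dimensional space $F$ of real rational functions there is $\rho>0$ such that no member of $F$ has a pole in $(0,\rho)$, and no non-zero member has $r$ distinct zeros there. This is clear for $r=1$. For $r>1$, fix a non-zero $q_*\in F$. The map $q\mapsto(q/q_*)'$ sends $F$ onto a space of dimension $r-1$. Take $\rho$ suitable for that space, and so small that $(0,\rho)$ contains no pole of a member of $F$ and no zero of $q_*$. If $q\in F$ has $r$ zeros in $(0,\rho)$, then $(q/q_*)'$ has $r-1$ by Rolle's theorem. Hence $q/q_*$ is constant, and the constant is zero.

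Fix such a $\rho$ for $F=\spn\{q_1,\ldots,q_r\}$. For any $J\le r$ distinct points $\lambda_j\in(0,\rho)$, the $J\times r$ matrix $(q_l(\lambda_j))$ then has rank $J$.

\emph{Step 2: localization.} Fix a non-negative definite $v^*$ with $\|v^*\|<\rho$ and $\rank v^*\le r$. Let it have $J$ distinct positive eigenvalues, with multiplicities $m_1,\ldots,m_J$. On a small neighbourhood $O$ of $v^*$ in $\Sym$, the spectrum splits into $J$ separated clusters in $(0,\rho)$ and a cluster near zero, which may be empty. The corresponding spectral projections $\Pi_1(v),\ldots,\Pi_J(v)$ and $\Pi_0(v)$ are smooth. Put $\lambda_j(v)=\tr(v\Pi_j(v))/m_j$ for $j\ge1$, and $\lambda_0=0$. Define
\[
O^*=\{v\in O:\ (v-\lambda_j(v))\Pi_j(v)=0\ \text{ for }0\le j\le J\}.
\]
This set contains every $v\in O$ with the same rank and the same number of distinct non-zero eigenvalues as $v^*$. Apply Lindel\"of's theorem separately for each value of these two integers. It follows that countably many sets $O^*$ cover all the matrices occurring in (\ref{eq:frozen}). So it suffices to prove that $\beta_t=0$ a.e. on $\mathcal T=\{V_t\in O^*\}$.

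\emph{Step 3: zero and repeated eigenvalues.} While $V_t\in O$, the matrix $(V_t-\lambda_j(V_t))\Pi_j(V_t)$ is locally absolutely continuous in $t$. Its derivative vanishes almost everywhere on its zero set. Thus, with dots denoting time derivatives,
\[
(\beta_t\beta_t^\top-\dot\lambda_j)\Pi_j+(V_t-\lambda_j)\dot\Pi_j=0\quad\text{a.e. on }\mathcal T.
\]
Multiplying on the left by $\Pi_j$ removes the second term and gives $(\Pi_j\beta_t)(\Pi_j\beta_t)^\top=\dot\lambda_j\Pi_j$. The left side has rank at most one. Hence $\Pi_j\beta_t=0$ if $m_j\ge2$. The same holds for $j=0$, because $\dot\lambda_0=0$.

Label the simple positive eigenvalues $1,\ldots,J'$. After shrinking $O$, choose smooth unit eigenvectors $e_j(v)$ for them, and put $\Pi=1-\sum_{j\le J'}e_je_j^\top$. We have shown that
\begin{equation}
\Pi(V_t)\beta_t=0\quad\text{a.e. on }\mathcal T.
\label{eq:repeated}
\end{equation}

\emph{Step 4: simple eigenvalues.} Write $x_j=e_j(v)^\top u$ for $1\le j\le J'$, and $y=\Pi(v)u$. By Step 1, the matrix $(q_l(\lambda_i(v)))$, $1\le i\le J$, has a smooth right inverse on $O$. So there are smooth $c_{jl}(v)$ such that, on $O^*$, the matrix $\sum_lc_{jl}(v)q_l(v)$ equals $e_je_j^\top$ plus a smooth multiple of $\Pi_0$. Combine the identities (\ref{eq:identity}) with these coefficients. At $(u,v)=(U_t,V_t)$ we obtain, a.e. on $\mathcal T$,
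\begin{equation}
x_j^2=\alpha_{j0}(y,v)+\sum_{i=1}^{J'}\alpha_{ji}(v)x_i,\qquad 1\le j\le J',
\label{eq:squares}
\end{equation}
with smooth non-random coefficients.

Each substitution of (\ref{eq:squares}) into a monomial in $x_1,\ldots,x_{J'}$ lowers its degree. Hence every monomial reduces to a combination of the $2^{J'}$ square-free monomials, with coefficients polynomial in the $\alpha$'s. Let $\mathbf x$ be the vector of square-free monomials. It is non-zero, since one entry is $1$. For fixed $j$ we get $x_j\mathbf x=\mathsf M(y,v)\mathbf x$ with a smooth matrix $\mathsf M$. Therefore $x_j$ is a root of the monic polynomial $\mathsf p(\xi;y,v)=\det(\xi-\mathsf M(y,v))$, of degree $2^{J'}$.

Put $f_l(u,v)=(\partial_\xi^l\mathsf p)(e_j(v)^\top u;\Pi(v)u,v)$. By (\ref{eq:repeated}),
\[
\beta_t^\top\nabla_uf_l(U_t,V_t)=\big(e_j(V_t)^\top\beta_t\big)\,f_{l+1}(U_t,V_t)\quad\text{a.e. on }\mathcal T.
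\]
On $\mathcal T_j=\mathcal T\cap\{e_j(V_t)^\top\beta_t\ne0\}$ we have $f_0=0$ a.e. Applying (\ref{eq:level}) repeatedly gives $f_1=0$, $f_2=0$, and so on, a.e. on $\mathcal T_j$. But $f_{2^{J'}}$ is a non-zero constant, so $\mathcal T_j$ is a null set. Together with (\ref{eq:repeated}), this proves (\ref{eq:frozen}).

Finally, $\rank V_t$ is non-decreasing in $t$. On the event $\{\rank V_T\le r\}$, (\ref{eq:frozen}) says that $V$ is constant until its norm reaches $\rho$. Since $V$ is continuous and $V_0=0$, we get $V_T=0$ almost surely on that event. This proves the result on which the rest of the article depends.

\begin{theorem}
\label{th:rigidity}
Assume (H1). Almost surely, either $V_T=0$ or $\rank V_T>\dim\cE$. In particular, $\dim\cE\le d-1$ unless $V_T=0$ almost surely.
\end{theorem}

\subsection{Identities forced by nearly indistinguishable parameters}

Let $\theta(\epsilon)$ and $\theta'(\epsilon)$ be real analytic arcs in $\R^d\times\R^+$, defined near $\epsilon=0$, with inverse variances $z(\epsilon)$ and $z'(\epsilon)$. Let $g_l(\varphi)$ be the $l$-th derivative at $\epsilon=0$ of the difference of the two normal densities of the random effect. Derivatives of these densities have Gaussian tails, uniformly for small $\epsilon$, so we may differentiate under the integral sign. This gives
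\[
D_l(t):=\partial_\epsilon^l\big[e^{\ell_t(\theta(\epsilon))}-e^{\ell_t(\theta'(\epsilon))}\big]_{\epsilon=0}
=\int e^{\varphi^\top U_t-\frac12\varphi^\top V_t\varphi}g_l(\varphi)\,d\varphi
\]
and $\partial_\epsilon^l[P_{\theta(\epsilon)}(A)-P_{\theta'(\epsilon)}(A)]_{\epsilon=0}=E_Q[1_AD_l(T)]$ for every event $A$.

By (H1) and Fubini's theorem, $D_l$ is a continuous $Q$-martingale. If $D_l(T)=0$ almost surely for all $l<K$, these martingales vanish identically. The first $K$ Taylor coefficients of $\ell_t(\theta(\epsilon))-\ell_t(\theta'(\epsilon))$ then vanish for all $t$. By (\ref{eq:lik}), each of them yields an identity of the form (\ref{eq:identity}). We have obtained the following.

\begin{lemma}
\label{lem:transfer}
Assume (H1). For two such arcs and an integer $K\ge1$, the following are equivalent:
\begin{itemize}
\item[(a)] $P_{\theta(\epsilon)}(A)-P_{\theta'(\epsilon)}(A)=O(\epsilon^K)$ for every event $A$;
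\item[(b)] $\ell_T(\theta(\epsilon))-\ell_T(\theta'(\epsilon))=O(\epsilon^K)$ almost surely.
\end{itemize}
When they hold, the coefficients of $\epsilon^0,\ldots,\epsilon^{K-1}$ in $(z(\epsilon)+\lambda)^{-1}-(z'(\epsilon)+\lambda)^{-1}$, as functions of $\lambda$, belong to $\cE$.
\end{lemma}

\section{Contraction rate and asymptotic form of the posterior}
\label{sec:posterior}

\subsection{The order of a parameter point}
\label{subsec:order}

Assume (H1)--(H3). Fix $\theta_0=(\mu_0,\omega_0^2)\in\R^d\times\R^+$, let $z_0=\omega_0^{-2}$, and write $E$ for $E_{\theta_0}$. As in \citet{DGS13}, put
\[
\gamma=(1+\omega_0^2V_T)^{-1}(U_T-V_T\mu_0),\qquad H=V_T(1+\omega_0^2V_T)^{-1}.
\]
Then $\|H\|\le z_0$, and $\gamma=z_0E[\phi_1-\mu_0|X_1]$ by Bayes' formula. Hence $E\gamma=0$, and Jensen's inequality gives $Ee^{c|\gamma|^2}<\infty$ for small $c$. With $a=\mu-\mu_0$, $\delta=\omega^2-\omega_0^2$ and $R_\delta=(1+\delta H)^{-1}$, formula (\ref{eq:lik}) becomes
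\begin{equation}
\Lambda(a,\delta):=\ell_T(\theta)-\ell_T(\theta_0)
=-\frac12\log\det(1+\delta H)+\frac\delta2\gamma^\top R_\delta\gamma+a^\top R_\delta\gamma-\frac12a^\top HR_\delta a.
\label{eq:Lambda}
\end{equation}

Let $M(\delta)=E[HR_\delta]=E[V_T(1+\omega^2V_T)^{-1}]$ and $M=M(0)$. These matrices are positive definite. Otherwise $V_Ta=0$ almost surely for some $a\ne0$. Then $a^\top U_T=0$ as well, and $P_\theta$ does not change when $\mu$ moves in the direction $a$. This contradicts (H2) and (H3). In particular, $\dim\cE\le d-1$ by Theorem \ref{th:rigidity}.

For fixed $\delta$, the divergence $-E\Lambda(a,\delta)$ is minimized at
\[
a(\delta)=M(\delta)^{-1}E[R_\delta\gamma],
\]
and $a(0)=0$. Put $\psi(\delta)=\Lambda(a(\delta),\delta)$ and $g(\delta)=R_\delta(\gamma-Ha(\delta))$. Then $Eg(\delta)=0$, $g(0)=\gamma$, and
\begin{equation}
\Lambda(a(\delta)+h,\delta)=\psi(\delta)+h^\top g(\delta)-\tfrac12h^\top HR_\delta h.
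\label{eq:ridge}
\end{equation}
On a non-random complex disc around $0$, the functions $\psi(\delta)$, $g(\delta)$ and $HR_\delta$ are holomorphic and bounded by $C(1+|\gamma|^2)$. Write $\psi(\delta)=\sum_{l\ge1}\psi_l\delta^l$. We define the \emph{order} $k=k(\theta_0)$ to be the least $l$ for which $\psi_l$ is not almost surely zero.

\subsubsection{Verification that the order is at most $d$}

Parametrize the arc $(\mu_0+a(\delta),\omega_0^2+\delta)$ by $\epsilon=z_0-z$, and compare it with the constant arc $\theta_0$. Since $(z_0-\epsilon+\lambda)^{-1}=\sum_{l\ge0}\epsilon^l(z_0+\lambda)^{-l-1}$, Lemma \ref{lem:transfer} gives
\begin{equation}
(z_0+\lambda)^{-l-1}\in\cE\quad\text{for }1\le l<k(\theta_0).
\label{eq:poles}
\end{equation}
These functions are linearly independent, so $k\le d$. They remain independent when several values of $z_0$ are used together.

Put $s^2=E\psi_k^2>0$. Fix $w\in\R^d$ and take $h=\delta^kw$ in (\ref{eq:ridge}). Then $\delta^{-k}\Lambda\to\psi_k+w^\top\gamma$ as $\delta\to0$, and $|\Lambda|\le C|\delta|^k(1+|\gamma|^2)$. Since $Ee^\Lambda=1$, dominated convergence gives
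\[
-\delta^{-2k}E\psi(\delta)+\tfrac12w^\top M(\delta)w=\delta^{-2k}E(e^\Lambda-1-\Lambda)\to\tfrac12E(\psi_k+w^\top\gamma)^2 .
\]
As $w$ is arbitrary,
\begin{equation}
E\psi(\delta)\sim-\tfrac12s^2\delta^{2k},\qquad E\psi_k=0,\qquad E[\psi_k\gamma]=0,\qquad E[\gamma\gamma^\top]=M.
\label{eq:moments}
\end{equation}
The scores for $\mu$ and $\omega^2$ are $\gamma$ and $\psi_1-\gamma^\top\partial_\delta a(0)$. They are linearly dependent when $k\ge2$, and by (\ref{eq:moments}) they are independent when $k=1$. Thus we have the following theorem.

\begin{theorem}
\label{th:order}
Assume (H1)--(H3). Every $\theta_0$ has order $k(\theta_0)\in\{1,\ldots,d\}$, and the Fisher information at $\theta_0$ is positive definite if and only if $k(\theta_0)=1$. If $\theta_1,\ldots,\theta_r$ have distinct variances, then $\sum_j(k(\theta_j)-1)\le d-1$.
\end{theorem}

For $d=1$, condition (H5$'$) of \citet{MB15} is therefore implied by (H1)--(H3).

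\subsection{The limit of the posterior}

Once the order is known, the limit follows from a local expansion. What follows is a Bayesian version of the analysis of \citet{RCBR00}. Let $\theta_0$ be interior to $\Omega$, and use the coordinates
\begin{equation}
\xi=(ns^2)^{1/(2k)}\delta,\qquad w=(nM)^{1/2}\big(\mu-\mu_0-a(\delta)\big).
\label{eq:coordinates}
\end{equation}
The Jacobian of this change of variables is constant. For a function $f$ of one path, let $\Gn f=n^{-1/2}\sum_i(f(X_i)-Ef)$. Put $Z_n=\Gn\psi_k/s$ and $Y_n=M^{-1/2}\Gn\gamma$. By (\ref{eq:moments}), $(Z_n,Y_n)$ converges in distribution to $N(0,\mathbb I_{d+1})$.

\subsubsection{Verification of convergence in total variation}

By (\ref{eq:ridge}), the log-likelihood ratio of the sample is
\begin{align*}
\Lambda_n={}&s^{-1}\xi^k\,\Gn[\delta^{-k}\psi(\delta)]+nE\psi(\delta)+w^\top M^{-1/2}\Gn g(\delta)\\
&-\tfrac12w^\top M^{-1/2}\big\{M(\delta)+n^{-1/2}\Gn[HR_\delta]\big\}M^{-1/2}w .
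\end{align*}
Let $f(\delta)=\sum_lf_l\delta^l$ be any of the three functions to which $\Gn$ is applied here. Cauchy's estimates give $(E|f_l|^2)^{1/2}\le C(2r_0)^{-l}$ for some $r_0>0$. Since $E|\Gn f_l|\le(E|f_l|^2)^{1/2}$, summing the series shows that
\[
E\sup_{0<|\delta|\le r_0}|\Gn f(\delta)-\Gn f(0)|/|\delta|\le C\quad\text{for all }n.
\]
Together with (\ref{eq:moments}), this has two consequences. First, uniformly for $(\xi,w)$ in compact sets,
\[
\Lambda_n=\Lambda_n^*+o_P(1),\qquad \Lambda_n^*=Z_n\xi^k-\tfrac12\xi^{2k}+w^\top Y_n-\tfrac12|w|^2 .
\]
Second, after decreasing $r_0$, with probability tending to one
\[
\Lambda_n\le C_n(|\xi|^k+|w|)-c(\xi^{2k}+|w|^2)\quad\text{whenever }|\delta|\le r_0,
\]
where $C_n=O_P(1)$.

On the compact set $\Omega\cap\{|\delta|\ge r_0\}$, the function $E\Lambda$ is continuous, and it is negative by (H3). Also $|\Lambda|\le C(1+|\gamma|^2)$ on $\Omega$. The uniform law of large numbers gives $\Lambda_n\le-cn$ on this set, with probability tending to one. Its volume in the coordinates (\ref{eq:coordinates}) grows only polynomially in $n$.

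Extend the prior density by zero outside $\Omega$. It is bounded, and continuous at $\theta_0$, so these three estimates give
\[
\int\big|\pi(\theta)e^{\Lambda_n}-\pi(\theta_0)e^{\Lambda_n^*}\big|\,d\xi\,dw=o_P(1).
\]
The integral of $e^{\Lambda_n^*}$ is a positive continuous function of the tight sequence $(Z_n,Y_n)$. Normalizing therefore yields the following theorem.

\begin{theorem}
\label{th:posterior}
Assume (H1)--(H3), and let $\theta_0$ be an interior point of $\Omega$ of order $k$. Under $\theta_0$, the total variation distance between the posterior law of $(\xi,w)$ and the law with density proportional to
\[
\exp\left\{-\tfrac12(\xi^k-Z_n)^2-\tfrac12|w-Y_n|^2\right\}
\]
tends to zero in probability. In particular, for every sequence $t_n\to\infty$,
\[
\pi_n\big(t_n^{-1}<n^{1/(2k)}|\theta-\theta_0|<t_n\,\big|\,X_1,\ldots,X_n\big)\to1\quad\text{in probability}.
\]
\end{theorem}

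For $k\ge2$, the distance from the displayed law of $\xi$ to the family of normal laws is a positive continuous function of $Z_n$. Since $\xi$ is affine in $\omega^2$, no choice of centring and scaling makes the posterior of $\theta$ asymptotically normal. For even $k$, the limiting density of $\xi$ is symmetric about the true value, and it is bimodal when $Z_n>0$.

\section{Uniform rates of estimation and of posterior contraction}
\label{sec:uniform}

Theorem \ref{th:posterior} compares other parameters with a fixed $\theta_0$. A uniform rate requires comparing two parameters that both move. We use two classical facts.

\begin{theorem}[\citet{N66}; \citet{L65}]
\label{th:analytic}
(a) Every ideal in the ring of germs of real analytic functions at a point of $\R^N$ is finitely generated.
(b) Let $f$ be real analytic near $x_0\in\R^N$, with $f(x_0)=0$ and $x_0$ in the closure of $\{f>0\}$. Then there is a real analytic arc $x(\epsilon)$, defined near $0$, with $x(0)=x_0$ and $f(x(\epsilon))>0$ for small $\epsilon>0$.
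\end{theorem}

Part (b) is the curve selection lemma. Our use of part (a) to select finitely many statistics follows an idea of \citet{BS10}.

\subsection{Separation by finitely many events}

Under (H1)--(H3), we claim that there are events $A_1,\ldots,A_L$ such that the vector $F(\theta)=(P_\theta(A_l))_{l\le L}$ satisfies
\begin{equation}
|F(\theta)-F(\theta')|\ge c\,|\theta-\theta'|^{2d-1}\qquad\text{for all }\theta,\theta'\in\Omega.
\label{eq:separation}
\end{equation}

\subsubsection{Verification of the separation inequality}

By compactness, it suffices to find such events in a neighbourhood of each point of $\Omega^2$. The probability $P_\theta(A)$ is the integral of the bounded function $Q_\varphi(A)$ against a normal density, so it is real analytic in $\theta$. Off the diagonal, (H3) and continuity supply a single suitable event.

Now consider a point $(\theta_0,\theta_0)$. The germs there of $P_\theta(A)-P_{\theta'}(A)$, as $A$ ranges over all events, generate an ideal. By Theorem \ref{th:analytic}(a), finitely many of them generate it. Let these define $F$, and suppose that (\ref{eq:separation}) fails in every neighbourhood for every $c$. Then $(\theta_0,\theta_0,0)$ lies in the closure of
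\[
\{(\theta,\theta',y):\ y|\theta-\theta'|^{4d-2}-|F(\theta)-F(\theta')|^2>0\}.
\]
Theorem \ref{th:analytic}(b) gives distinct analytic arcs $\theta(\epsilon),\theta'(\epsilon)$ through $\theta_0$, along which $|F(\theta)-F(\theta')|=o(|\theta-\theta'|^{2d-1})$. Let $\nu\ge1$ be the order of vanishing of $\theta(\epsilon)-\theta'(\epsilon)$, and put $K=(2d-1)\nu+1$. The generators are $O(\epsilon^K)$ along the arcs, and hence so is every member of the ideal. Thus condition (a) of Lemma \ref{lem:transfer} holds.

Suppose first that $z(\epsilon)-z'(\epsilon)$ vanishes to order greater than $\nu$. Then $\theta-\theta'=(a,0)\epsilon^\nu+O(\epsilon^{\nu+1})$ with $a\ne0$. The coefficient of $\epsilon^\nu$ in $\ell_T(\theta)-\ell_T(\theta')$ is $a^\top\gamma$. It vanishes almost surely by Lemma \ref{lem:transfer}(b). This contradicts $E(a^\top\gamma)^2=a^\top Ma>0$.

So $z-z'$ vanishes to order exactly $\nu$. Put $\zeta=z_0-z$ and $\zeta'=z_0-z'$. Let $\tau$ be the smaller of their orders of vanishing, so that $1\le\tau\le\nu$. We have
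\begin{equation}
\frac1{z+\lambda}-\frac1{z'+\lambda}=\sum_{l\ge1}\frac{\zeta^l-\zeta'^{\,l}}{(z_0+\lambda)^{l+1}}.
\label{eq:resolvent}
\end{equation}
The quotient $(\zeta^{2j+1}-\zeta'^{\,2j+1})/(\zeta-\zeta')$ is a homogeneous polynomial of degree $2j$, strictly positive on $\R^2\setminus\{0\}$. Therefore $\zeta^{2j+1}-\zeta'^{\,2j+1}$ vanishes to order exactly $\nu+2j\tau$. For $0\le j\le d-1$, these orders are increasing and less than $K$.

Let $q_j$ be the coefficient of $\epsilon^{\nu+2j\tau}$ in (\ref{eq:resolvent}). By Lemma \ref{lem:transfer}, $q_j\in\cE$ for $0\le j\le d-1$. Each $q_j$ is a polynomial in $(z_0+\lambda)^{-1}$. The power $2j+2$ occurs in it, and no power $2i+2$ with $i>j$ occurs. Hence $q_0,\ldots,q_{d-1}$ are linearly independent, contradicting $\dim\cE\le d-1$. This proves (\ref{eq:separation}).

\subsection{Consequences for estimators and for the posterior}

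Let $\hat F_n$ be the vector of empirical frequencies of $A_1,\ldots,A_L$. Let $\tilde\theta_n$ be a measurable minimizer of $|F(\theta)-\hat F_n|$ over $\Omega$. By (\ref{eq:separation}),
\[
c|\tilde\theta_n-\theta_0|^{2d-1}\le2|\hat F_n-F(\theta_0)|.
\]
Hence $E_{\theta_0}|\tilde\theta_n-\theta_0|^{4d-2}\le C/n$ for all $\theta_0\in\Omega$.

For the posterior we use the standard testing argument; see \citet{GGV00}. Put $r_n=C_0(\log n/n)^{1/(4d-2)}$ and $\Omega_n=\{\theta\in\Omega:|\theta-\theta_0|>r_n\}$. Let $\Phi_n$ be the indicator of $|\hat F_n-F(\theta_0)|>cr_n^{2d-1}/2$, with $c$ as in (\ref{eq:separation}). For large $C_0$, Hoeffding's inequality bounds both $E_{\theta_0}\Phi_n$ and $\sup_{\Omega_n}E_\theta(1-\Phi_n)$ by $Cn^{-d-2}$.

Let $\mathcal N_n=\{\theta\in\Omega:|\theta-\theta_0|\le1/n\}$. By (H2), $\pi(\mathcal N_n)\ge cn^{-d-1}$. Let $\bar P$ be the average of $P_\theta^{\otimes n}$ over the prior conditioned on $\mathcal N_n$. The divergence $\cK(P_{\theta_0},P_\theta)$ is at most that between the two normal laws of $\phi_1$, hence at most $C|\theta-\theta_0|^2$. By Pinsker's inequality, $\bar P$ is within $Cn^{-1/2}$ of $P_{\theta_0}^{\otimes n}$ in total variation. The density of $\bar P$ is at most $\pi(\mathcal N_n)^{-1}$ times the marginal density of the sample. Therefore
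\[
E_{\theta_0}\pi_n(\Omega_n|X_1,\ldots,X_n)\le E_{\theta_0}\Phi_n+Cn^{-1/2}+\frac{\sup_{\Omega_n}E_\theta(1-\Phi_n)}{\pi(\mathcal N_n)}\le Cn^{-1/2}.
\]
None of the constants depends on $\theta_0$, and we arrive at the following theorem.

\begin{theorem}
\label{th:uniform}
Assume (H1)--(H3). There are an estimator $\tilde\theta_n$ and a constant $C$, depending on the model, such that
\[
\sup_{\theta_0\in\Omega}E_{\theta_0}|\tilde\theta_n-\theta_0|\le Cn^{-1/(4d-2)}
\]
and
\[
\sup_{\theta_0\in\Omega}E_{\theta_0}\,\pi_n\Big(|\theta-\theta_0|>C(\log n/n)^{1/(4d-2)}\,\Big|\,X_1,\ldots,X_n\Big)\to0.
\]
\end{theorem}

\section{Examples attaining the slowest rates}
\label{sec:examples}

A vector in $\R^d$ can be kept orthogonal to $d-1$ others. We use this freedom to remove $d-1$ chosen Taylor coefficients of the log-likelihood. The device extends the tangential motion used to make the norm of a martingale deterministic; see \citet{LR21} and \citet{CR21}. That feedback can destroy information is also familiar in adaptive control \citep{P08}.

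\subsection{The general construction}

In this subsection the random effect may have any positive definite precision matrix $\Gamma$. With $\eta=\Gamma\mu$, the log-likelihood at time $t$ is $\ell(U_t,V_t)$, where
\[
\ell(u,v)=\frac12(u+\eta)^\top(\Gamma+v)^{-1}(u+\eta)-\frac12\eta^\top\Gamma^{-1}\eta-\frac12\log\frac{\det(\Gamma+v)}{\det\Gamma}.
\]
Consider an arc $\Gamma(\epsilon)=\Gamma_0-\epsilon$, with $\eta(\epsilon)$ a polynomial. Along it, write
\[
\ell^\epsilon(u,v)=\sum_{l\ge0}\ell^{(l)}(u,v)\epsilon^l,\qquad
\nabla_u\ell^\epsilon=(\Gamma_0-\epsilon+v)^{-1}(u+\eta(\epsilon))=\sum_{l\ge0}N_l(u,v)\epsilon^l.
\]

Fix $2\le k\le d$. Let $G=\{l_1<\cdots<l_{d-1}\}$ consist of the first $d-1$ positive integers not divisible by $k$. Its complement in $\{0,1,2,\ldots\}$ consists of the multiples of $k$ and the integers exceeding $l_{d-1}$. So the complement is closed under addition. Suppose that the vectors $N_l(0,0)$, $l\in G$, are linearly independent.

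Let $\chi$ be a smooth function on $\R^d\times\Sym$ that equals $1$ near the origin. Take its support to be compact and contained in the region where $\Gamma_0+v$ is positive definite. Define $\beta(u,v)\in\R^d$ by
\[
\beta(u,v)^\top y=\chi(u,v)\det\big(N_{l_1}(u,v),\ldots,N_{l_{d-1}}(u,v),y\big)\qquad\text{for all }y\in\R^d.
\]
Then $\beta$ is smooth with compact support, $\beta(0,0)\ne0$, and $\beta^\top N_l=0$ for $l\in G$. Our equation is
\begin{equation}
dX=\phi^\top\beta(U,V)\,dt+dW,\qquad dU=\beta(U,V)\,dX,\qquad dV=\beta(U,V)\beta(U,V)^\top dt,
\label{eq:example}
\end{equation}
started at zero. Given $\phi$, this is a time-homogeneous Markov system with smooth, bounded, Lipschitz coefficients. Its last two equations determine $(U,V)$ from the past of $X$ and do not involve $\phi$. So it is of the form (\ref{eq:sde}) with $\sigma=1$. Girsanov's theorem gives (H1), with $Q$ equal to Wiener measure.

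\subsubsection{Verification that the coefficients indexed by $G$ vanish}

Under $Q$, It\^o's formula reads $df(U,V)=\cD f\,dB+\cL f\,dt$, where
\[
\cD f=\beta^\top\nabla_uf,\qquad \cL f=\partial_vf[\beta\beta^\top]+\tfrac12\beta^\top(\nabla_u^2f)\beta,
\]
and $\partial_vf[A]$ is the derivative in the direction $A\in\Sym$. Direct differentiation gives
\[
\nabla_u^2\ell=(\Gamma+v)^{-1},\qquad
\partial_v\ell[A]=-\tfrac12(\nabla_u\ell)^\top A\,\nabla_u\ell-\tfrac12\tr\big((\Gamma+v)^{-1}A\big).
\]
With $h_\epsilon=\beta^\top\nabla_u\ell^\epsilon$, it follows that
\begin{equation}
\cD\ell^\epsilon=h_\epsilon,\qquad\cL\ell^\epsilon=-\tfrac12h_\epsilon^2.
\label{eq:ito}
\end{equation}
The power series of $h_\epsilon$ has no exponent in $G$. Since the complement of $G$ is closed under addition, neither has that of $h_\epsilon^2$. Also $\ell^\epsilon(0,0)=0$. Hence, for $l\in G$,
\begin{equation}
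\cD\ell^{(l)}=\cL\ell^{(l)}=0,\qquad\text{and almost surely }\ell^{(l)}(U_t,V_t)=0\text{ for all }t.
\label{eq:killed}
\end{equation}

Let $P^\epsilon$ be the law of a path at the point $\epsilon$ of the arc. By (\ref{eq:ito}), its $Q$-density is $\exp(\int h_\epsilon\,dB-\frac12\int h_\epsilon^2\,dt)$, and $h_\epsilon$ is bounded. Girsanov's theorem gives
\[
\cK(P^\epsilon,P^{\epsilon'})=\tfrac12E^\epsilon\int_0^T(h_\epsilon-h_{\epsilon'})^2(U_t,V_t)\,dt.
\]
The series for $h_\epsilon$ converges uniformly on the support of $\chi$ for small complex $\epsilon$. Now $G$ contains $1,\ldots,k-1$, and $G=\{1,3,\ldots,2d-3\}$ when $k=2$. Therefore
\begin{equation}
\cK(P^0,P^\epsilon)=O(\epsilon^{2k}),\qquad\text{and for }k=2,\quad\cK(P^\epsilon,P^{-\epsilon})=O(\epsilon^{4d-2}).
\label{eq:kl}
\end{equation}

Take $k=2$ and $\epsilon_n=c_0n^{-1/(4d-2)}$, with $c_0$ small. By Pinsker's inequality, the laws of the sample at $\epsilon_n$ and at $-\epsilon_n$ are within $1/2$ in total variation. Let $\vartheta(\epsilon)$ be any real parameter with non-zero derivative at $\epsilon=0$. Le Cam's two-point argument shows that, for all large $n$, every estimator $\hat\vartheta_n$ satisfies
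\begin{equation}
\max_{\epsilon=\pm\epsilon_n}(P^{\epsilon})^{\otimes n}\big(|\hat\vartheta_n-\vartheta(\epsilon)|\ge cn^{-1/(4d-2)}\big)\ge\tfrac14 .
\label{eq:lecam}
\end{equation}

\subsection{Example 1: isotropic covariance}

Fix $\theta_0=(\mu_0,\omega_0^2)$, and let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis. Take
\[
\Gamma_0=z_0\mathbb I_d,\qquad\mu(\epsilon)=\mu_0+\sum_{j=1}^{d-1}\epsilon^{l_j}\mathbf e_j,\qquad\eta(\epsilon)=(z_0-\epsilon)\mu(\epsilon).
\]
Since $\nabla_u\ell^\epsilon(0,0)=\mu(\epsilon)$, we have $N_{l_j}(0,0)=\mathbf e_j$, and the construction applies.

\subsubsection{Verification of identifiability and of the order}

The part of $\ell^{(l)}$ that is quadratic in $u$ is $\frac12u^\top(z_0+v)^{-l-1}u$. So (\ref{eq:killed}) provides $d-1$ independent members of $\cE$. Moreover $V_T\ne0$ almost surely, because $\beta(0,0)\ne0$. Theorem \ref{th:rigidity} now shows that $V_T$ is almost surely positive definite, and that
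\begin{equation}
\cE=\spn\{(z_0+\lambda)^{-l-1}:\ l\in G\}.
\label{eq:full}
\end{equation}

Suppose that $P_\theta=P_{\theta'}$. Lemma \ref{lem:transfer}, applied to constant arcs, puts $(z+\lambda)^{-1}-(z'+\lambda)^{-1}$ in $\cE$. By (\ref{eq:full}), this forces $z=z'$. Taking expectations in (\ref{eq:Lambda}) with base point $\theta$ then gives $(\mu'-\mu)^\top M(\mu'-\mu)=0$. Here $M$ is positive definite because $V_T$ is, so $\mu=\mu'$.

The quantity $-E\psi(\delta)$ is the smallest divergence from $P_{\theta_0}$ at variance $\omega_0^2+\delta$. By (\ref{eq:kl}) it is $O(\delta^{2k})$, so $k(\theta_0)\ge k$ by (\ref{eq:moments}). Since $k\notin G$, (\ref{eq:poles}) and (\ref{eq:full}) exclude $k(\theta_0)>k$. They also show that every point with $\omega^2\ne\omega_0^2$ has order $1$.

Finally, $l_1=1$. So for $k=2$, (\ref{eq:lecam}) applies both to the first coordinate $\mu_1$ of the mean and to $\omega^2=(z_0-\epsilon)^{-1}$. Combined with Theorems \ref{th:posterior} and \ref{th:uniform}, this shows that our bounds are sharp.

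\begin{theorem}
\label{th:sharp}
Let $2\le k\le d$, $T>0$ and $\theta_0\in\R^d\times\R^+$. There is a smooth, compactly supported $\beta$ for which the model (\ref{eq:example}), with $N(\mu,\omega^2\mathbb I_d)$ effects, satisfies (H1), is identifiable on all of $\R^d\times\R^+$, and has $V_T$ positive definite almost surely. If (H2) holds and $\theta_0$ is interior to $\Omega$, then:
\begin{itemize}
\item[(a)] The point $\theta_0$ has order $k$. Under $\theta_0$ the posterior contracts at the exact rate $n^{-1/(2k)}$ and is not asymptotically normal. Points with $\omega^2\ne\omega_0^2$ have order $1$.
\item[(b)] For $k=2$ and all large $n$,
\[
cn^{-1/(4d-2)}\le\inf_{\hat\theta_n}\sup_{\theta\in\Omega}E_\theta|\hat\theta_n-\theta|\le Cn^{-1/(4d-2)}.
\]
The same bounds hold for estimating $\mu_1$ alone or $\omega^2$ alone.
\end{itemize}
\end{theorem}

\subsection{Example 2: unrestricted covariance}

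In the multidimensional model of \citet{DGS13}, the whole covariance matrix is unknown. The lower bound above persists in that larger model, but it is informative only if the larger model is identifiable. We now arrange this.

Take $k=2$, let $\Gamma_0$ be diagonal with distinct positive entries, and let $\eta(\epsilon)=\eta_0$ be constant. Write $S=\Gamma_0+v$ and $y=u+\eta_0$. For $i=1,\ldots,d-1$,
\[
N_{2i-1}=S^{-2i}y,\qquad\ell^{(2i-1)}=\tfrac12y^\top S^{-2i}y+\text{a function of }v .
\]
For $v$ near $0$, the matrix $S$ has distinct eigenvalues $\lambda_j$ and an analytic orthonormal eigenbasis, equal to the standard basis at $v=0$. Let $y_j$ be the coordinates of $y$ in this basis. Let $w=w(v)$ be a continuous vector spanning the null space of the $(d-1)\times d$ matrix $(\lambda_j^{-2i})$. By the Vandermonde determinant, all $w_j$ are non-zero.

Choose $\eta_0$ with positive entries such that the numbers $\eta_{0j}^2/w_j(0)$ are distinct. The vectors $N_{2i-1}(0,0)$ are then independent, so the construction applies. Along the arc, the $j$-th variance is $(\Gamma_{0,jj}-\epsilon)^{-1}$ and the $j$-th mean is $\eta_{0j}(\Gamma_{0,jj}-\epsilon)^{-1}$. Thus (\ref{eq:lecam}) applies to each of them.

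\subsubsection{Verification of identifiability}

\emph{Step 1: the manifold carrying the process.} Near the origin, the set
\[
\cZ=\{(u,v):\ell^{(l)}(u,v)=0\text{ for }l\in G\}
\]
is an analytic manifold of dimension $\dim\Sym+1$. Its projection to $v$ is a submersion. The fibre through a point with coordinates $y_j$ is the curve
\[
y_j(\tau)=(y_j^2+w_j\tau)^{1/2},\qquad j=1,\ldots,d.
\]
The branch points of these $d$ functions are distinct. Continuing around one of them changes the sign of one $y_j(\tau)$ only. Hence each of the two families
\begin{equation}
\{1,\ \tau,\ y_j(\tau),\ y_i(\tau)y_j(\tau)\ (i<j)\},\qquad\{1/(y_i(\tau)y_j(\tau))\ (i\le j)\}
\label{eq:families}
\end{equation}
is linearly independent on every small interval around $0$. For the terms with $i=j$ in the second family, we also use that their poles are distinct.

\emph{Step 2: analytic functions that vanish along the process vanish on $\cZ$.} The operators $\cD$ and $\cD_0=\cL-\frac12\cD^2$ are vector fields, analytic near the origin. By (\ref{eq:killed}) they are tangent to $\cZ$. Bracketing $\cD_0$ with $\cD$ a total of $i$ times gives a field with $v$-component $\cD^i(\beta\beta^\top)$.

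Along the fibre over $v=0$, the vector $\beta$ is a non-zero multiple of the tangent $(w_j/y_j(\tau))_j$. By the second family in (\ref{eq:families}), the matrices $\beta\beta^\top$ along this fibre span $\Sym$. By analyticity, so do the matrices $\cD^i(\beta\beta^\top)(0,0)$, $i\ge0$. Thus these brackets, together with $\cD$, span the tangent space of $\cZ$ at the origin.

Suppose that $f$ is smooth and that $f(U_t,V_t)=0$ for all $t$, almost surely. By It\^o's formula and continuity, $\cD f$ and $\cL f$ have the same property. So all iterated derivatives of $f$ along $\cD$ and $\cD_0$ vanish at the origin. Since the brackets span the tangent space, $f|_{\cZ}$ has zero Taylor series there. If $f$ is analytic, it vanishes on $\cZ$ near the origin.

\emph{Step 3: comparison of two parameters.} Suppose that $(\mu,\Gamma)$ and $(\mu',\Gamma')$ give the same law. Their likelihood martingales then agree, so Step 2 applies to the difference $f$ of their functions $\ell(u,v)$. Put $A=\Gamma-\Gamma_0$ and $A'=\Gamma'-\Gamma_0$. The part of $f$ that is quadratic in $u$ is $\frac12u^\top\Delta(S)u$, where
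\[
\Delta(S)=(S+A)^{-1}-(S+A')^{-1}.
\]
Since $f$ vanishes on the fibres, the first family in (\ref{eq:families}) shows that $\Delta(S)$ is diagonal in the eigenbasis of $S$, with diagonal orthogonal to $w$. That is, for all $S$ near $\Gamma_0$,
\begin{equation}
\Delta(S)\in\spn\{S^{-2},S^{-4},\ldots,S^{-2(d-1)}\}.
\label{eq:span}
\end{equation}

In particular, $\Delta(S)$ commutes with $S$. This is a rational identity, so it holds for every symmetric $S$ at which $\Delta$ is defined. For invertible $S$ we have $t^2\Delta(tS)\to S^{-1}(A'-A)S^{-1}$ as $t\to\infty$. Hence $A'-A$ commutes with every such $S$, and $A'=A+\alpha$ for a scalar $\alpha$.

Suppose that $\alpha\ne0$. Then $\alpha\Delta(S)^{-1}=(S+A)(S+A+\alpha)$ commutes with every $S$. The terms of degree two in $S$ in the commutator give $AS^2=S^2A$, so $A$ is a scalar $\alpha_0$. Thus $\Delta(S)=q(S)$, where
\[
q(\lambda)=(\lambda+\alpha_0)^{-1}-(\lambda+\alpha_0+\alpha)^{-1}.
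\]
Take $S$ diagonal in (\ref{eq:span}). Fixing $d-1$ of its entries determines the coefficients of the linear combination. Varying the last entry then shows that $q$ agrees on an interval with a polynomial in $\lambda^{-2}$. This is impossible, since $q$ has two distinct poles.

Hence $\Gamma=\Gamma'$, and $f(u,0)=(\mu-\mu')^\top u$. This vanishes on the fibre over $0$, so the first family in (\ref{eq:families}) gives $\mu=\mu'$. Our last theorem follows.

\begin{theorem}
\label{th:unrestricted}
For every $d\ge2$ and $T>0$ there is a smooth, compactly supported $\beta$ for which the model (\ref{eq:example}), with $N(\mu,\Sigma)$ effects, is identifiable over all $\mu\in\R^d$ and all positive definite $\Sigma$, and has the following property. There is a point $(\mu_0,\Sigma_0)$ such that, on each of its neighbourhoods and for all large $n$, the minimax mean absolute error for each mean $\mu_j$ and each variance $\Sigma_{jj}$ is at least $cn^{-1/(4d-2)}$.
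\end{theorem}

\section{Summary and discussion}
\label{sec:discussion}

We have determined what remains of the $iid$ theory of \citet{MB15} when the random effect is $d$-dimensional and isotropic, the drift may depend on the past, and only (H1)--(H3) are assumed. For $d=1$ nothing is lost. For $d\ge2$, the pointwise posterior rates at interior points are exactly $n^{-1/(2k)}$, $1\le k\le d$, and the slowest minimax rate is exactly $n^{-1/(4d-2)}$. The slow rates come from confounding between the mean and the variance. If $\omega^2$ is known, the information $M$ for $\mu$ is positive definite.

Both exponents come from the same count. At most $d-1$ Taylor coefficients of the log-likelihood can be removed along an arc parametrized by the precision. Removing the first $d-1$ gives the pointwise exponent. Removing the first $d-1$ odd ones makes the likelihood nearly symmetric about $\theta_0$ along the arc, and gives the minimax exponent. In Example 2 this has a direct meaning. The arc tilts the law of $\phi$ by $e^{\epsilon|\phi|^2/2}$, and the equation keeps the first $d-1$ odd conditional cumulants of $|\phi|^2$, given the observed path, constant in time.

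The results have three limitations. First, the upper bounds use a single driving Wiener process, in Step 3 of the proof of Theorem \ref{th:rigidity}, and a covariance known up to a scalar. For an unrestricted covariance we prove only a lower bound. Second, the examples are tuned to a chosen parameter point and have path-dependent drift, which is Markov only on an enlarged state space with degenerate noise. We do not claim that slow rates occur for scalar equations with drift $\phi^\top b(X(t))$, although the upper bounds cover such equations. Third, the uniform bound for the posterior contains a logarithmic factor that the estimator $\tilde\theta_n$ avoids. We have not determined whether it can be removed.

\end{document}
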